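# A short proof that sub-optimal local minima have exponentially vanishing volume

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Soudry and Hoffer (2017) studied networks with one hidden layer of $d_1$ piecewise linear units, trained with the quadratic loss on $N$ Gaussian inputs of dimension $d_0$. They compared the volume of the differentiable regions containing high-error local minima with the volume of those containing global minima. Under mild over-parameterization, they bounded the ratio by $\exp(-\gamma_\epsilon N^{3/4}(d_0d_1)^{1/4})$, using a separate, lengthy argument for each volume.

**Results:** We derive both volume bounds from one elementary estimate on the kernel of the network's Jacobian. A high-error minimum yields a kernel vector with large support, which is very unlikely. Conversely, an activation pattern with trivial kernel yields a global minimum whenever it appears twice, and Cauchy–Schwarz shows that this happens often enough. The proof also improves the ratio to $\exp(-\Omega(d_0d_1))$ for $d_0=O(N)$.

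## 1 Introduction

**Motivation.** Let $\mathcal V(\mathcal L_\epsilon)$ be the angular volume of the differentiable regions that contain a local minimum with classification error at least $\epsilon$. Let $\mathcal V(\mathcal G)$ be the corresponding volume for global minima. The main result of Soudry and Hoffer [SH, Theorem 10] concerns standard Gaussian inputs, a fixed $\epsilon\in(0,1)$, and the limit $N\to\infty$ with

$$\sqrt N\ \dot<\ d_0\ \dot\le\ N,\qquad \frac{N\log^4N}{d_0}\ \dot<\ d_1\ \dot<\ N. \tag{1.1}$$

Here $g\,\dot<\,h$ means $\lim\log g/\log h<1$. Their theorem states that, to leading order in the exponent,

$$\frac{\mathcal V(\mathcal L_\epsilon)}{\mathcal V(\mathcal G)}\le\exp\left(-\gamma_\epsilon N^{3/4}(d_0d_1)^{1/4}\right)\le\exp\left(-\gamma_\epsilon N\log N\right), \tag{1.2}$$

except with probability $\delta\doteq\sqrt{8/\pi}\,d_0^{-1/2}+2\sqrt{d_0\log d_0}/N$. The constant $\gamma_\epsilon$ is $0.23\,\epsilon^{3/4}$ for the ReLU and $0.23\max[\epsilon,\lim d_0/N]^{3/4}$ for leaky units. Our aim is a short, self-contained proof of this theorem.

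**Main contributions.** Write $d\triangleq\min(d_0,N)$. We work under the following assumptions.

**Assumption 1.** The entries of the input matrix are independent standard normal variables.

**Assumption 2.** $N\ge36$ and $d_0\ge100\sqrt N$.

**Assumption 3.** $\epsilon\in(0,1)$ and $\epsilon\,d\,d_1\ge CN\log^2N$, where $C$ is a sufficiently large absolute constant.

Theorem 9 bounds the volume ratio by $\exp(-10^{-4}\epsilon\,d\,d_1)$, for all labelings at once, except with probability $d_0e^{-d_0/200}$. This gives (1.2) with any constant in place of $\gamma_\epsilon$ (Corollary 10). The proof cites only three textbook facts, stated at the start of the appendix.

**Scope of the assumptions.** We read $d_0\,\dot\le\,N$ as $d_0=O(N)$, which is how [SH] use it: their Lemma 16 is applied in a regime that requires $d_0\le N$. Then (1.1) implies Assumptions 2 and 3 for large $N$. Section 5 treats $d_0/N\to\infty$ separately. We have not optimized the numerical constants.

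**Previous work.** In [SH], the upper bound on $\mathcal V(\mathcal L_\epsilon)$ is reduced to an orthant probability for a product of two Gaussian matrices. That probability is estimated using mutual coherence, Slepian's lemma, Laplace's method and a numerical optimization. The lower bound on $\mathcal V(\mathcal G)$ constructs an interpolating network, following Baum (1988), and analyzes its data-dependent angular margin. We need none of these steps.

We do keep two statements from [SH], and prove both. One is the first order condition (their Lemma 2; see also Soudry and Carmon, 2016). The other is a rank criterion (their Lemma 14), where a dimension count replaces their inductive Gaussian elimination.

We borrow two further ideas. Bounding the rank of a random binary matrix by counting the binary vectors in a subspace is classical (Odlyzko, 1988; Kahn, Komlós and Szemerédi, 1995). Subtracting two units with the same activation pattern is the "derivative neuron" of Bubeck et al. (2020), and also underlies the cone decomposition of Mishkin et al. (2022).

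Several later works show that the Jacobian, or the hidden feature matrix, usually has full rank (Fiat et al., 2019; Montanari and Zhong, 2022; Kim and Pilanci, 2024; Becchetti et al., 2026). The closest is Karhadkar et al. (2023), who study activation regions by count and by volume. Full rank alone cannot give (1.2). For the ReLU, a given sample is inactive at every unit with probability $2^{-d_1}$, so the rank is deficient far more often than (1.2) permits. We therefore track the support of kernel vectors. We know of no proof of (1.2) other than the original.

## 2 Preliminaries and notation

**Model.** The inputs are the columns of $X=[x_1,\dots,x_N]\in\mathbb R^{d_0\times N}$, and the labels are $y\in\{0,1\}^N$. The weights are $W=[w_1,\dots,w_{d_1}]^\top\in\mathbb R^{d_1\times d_0}$ and $z\in\mathbb R^{d_1}$. Fix a real $\rho\ne1$. Put $a(u)=1$ for $u>0$ and $a(u)=\rho$ for $u<0$. The activation is $f(u)=u\,a(u)$, with $f(0)=0$, and both functions act entrywise. The residual and the loss are

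$$e\triangleq y-f(WX)^\top z,\qquad \mathrm{MSE}\triangleq\|e\|^2/N.$$

The mean classification error (MCE) is the fraction of samples misclassified when the output is thresholded at $1/2$. Every misclassified sample has $e_n\neq0$.

**Additional notation.** We write $W\sim\mathcal N$ for a matrix with independent standard normal entries. For $S\subset[N]$, the matrix $A_S$ consists of the columns of $A$ indexed by $S$. The number of nonzero entries of $v$ is $\|v\|_0$. For $A\in\mathbb R^{\ell\times N}$ with columns $a_n$, the Khatri–Rao product $A\circ X\in\mathbb R^{\ell d_0\times N}$ has columns $a_n\otimes x_n$. Thus

$$(A\circ X)v=0\quad\Longleftrightarrow\quad\sum_nA_{in}v_nx_n=0\ \text{ for every }i\in[\ell]. \tag{2.1}$$

We use two auxiliary integers,

$$b\triangleq\lceil400N/d_0\rceil,\qquad m\triangleq\lceil16\,b\log_2N\rceil.$$

Assumption 2 gives $d_0\ge600$ and $b\le d_0/25+1$. Consequently

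$$16b\le d_0,\qquad N/d_0\le b\le401N/d,\qquad dm=O(N\log N), \tag{2.2}$$

with an absolute implied constant.

## 3 Basic properties of differentiable local minima

**Differentiable regions of the MSE.** Once the activation pattern is fixed, the loss is a polynomial in the weights.

**Definition 1.** The differentiable region of $A\in\{\rho,1\}^{d_1\times N}$ is the open set $\mathcal D_A\triangleq\{W:a(WX)=A\}$. A differentiable local minimum (DLM) in $\mathcal D_A$ is a local minimum $(W,z)$ of the MSE with $W\in\mathcal D_A$.

Appendix A proves the first order condition.

**Lemma 2.** *Every DLM in $\mathcal D_A$ satisfies $(A\circ X)e=0$.*

**Angular volume.** The regions are cones, and following [SH] we compare them by their Gaussian measure.

**Definition 3.** The angular volume of $\mathcal R\subset\mathbb R^{d_1\times d_0}$ is $\mathcal V(\mathcal R)\triangleq\mathbb P_{W\sim\mathcal N}(W\in\mathcal R)$.

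## 4 Main results

**Definition 4.** $\mathcal L_\epsilon$ is the union of the regions containing a DLM with $\mathrm{MCE}\ge\epsilon$. $\mathcal G$ is the union of the regions containing a DLM with $e=0$, that is, a global minimum with $\mathrm{MSE}=\mathrm{MCE}=0$.

Both volumes are controlled by the following lemma, proved in Part II of the appendix.

**Lemma 5.** *Under Assumptions 1–2, there is a set $\mathcal E$ of input matrices in general position, with $\mathbb P(X\in\mathcal E)\ge1-d_0e^{-d_0/200}$, such that the following holds. For every $X\in\mathcal E$, every $k>0$, and $W\sim\mathcal N$ with $\ell\ge m$ rows,*

$$\mathbb P_W\Big(\exists v:\ (a(WX)\circ X)v=0,\ \|v\|_0\ge k\Big)\le2\cdot2^{-k\ell/(16b)}.$$

*Proof idea:* A kernel vector with support $S$ forces the rows of $a(WX_S)$ into a subspace of dimension at most $|S|/d_0$. Such a subspace contains few activation patterns, each pattern is unlikely, and the rows are independent once $X$ is fixed.

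**Angular volume of sub-optimal DLMs.** Taking $k=\epsilon N$ gives the upper bound (Appendix B).

**Theorem 6.** *If $X\in\mathcal E$ and $d_1\ge m$, then for every $y$,*

$$\mathcal V(\mathcal L_\epsilon)\le2\cdot2^{-\epsilon Nd_1/(16b)}.$$

**Existence of global minima.** A region with a full rank Jacobian need not contain a global minimum, since the interpolating weights may lie outside it. Repeating the pattern removes this obstacle (Appendix C).

**Theorem 7.** *Let $B\in\{\rho,1\}^{m\times N}$ satisfy $\operatorname{rank}(B\circ X)=N$. Suppose that the first $m$ rows of $A$ and the next $m$ rows both equal $B$, and that $\mathcal D_A$ is nonempty. Then, for every $y$, $\mathcal D_A$ contains a DLM with $e=0$.*

**Angular volume of global minima.** Let $M$ be the number of activation patterns $a(w^\top X)$ that a single unit can realize. By Cover's count (Fact 12), $M\le\min(N^d,2^N)$. Appendix D proves the lower bound.

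**Theorem 8.** *If $X\in\mathcal E$ and $d_1\ge2m$, then for every $y$,*

$$\mathcal V(\mathcal G)\ge\tfrac14M^{-m}.$$

*Proof idea:* By Lemma 5 with $k=1$, the pattern of $m$ random units usually satisfies the rank condition of Theorem 7. There are only $M^m$ possible patterns, so two independent groups of $m$ units cannot coincide too rarely.

**Main result: angular volume ratio.** Dividing the two bounds gives the following (Appendix E).

**Theorem 9.** *Under Assumptions 1–3, with probability at least $1-d_0e^{-d_0/200}$, simultaneously for all $y\in\{0,1\}^N$,*

$$\frac{\mathcal V(\mathcal L_\epsilon)}{\mathcal V(\mathcal G)}\le\exp\left(-10^{-4}\,\epsilon\,d\,d_1\right).$$

**Corollary 10 (the theorem of Soudry and Hoffer).** *Let $X\sim\mathcal N$ and assume (1.1), with $d_0=O(N)$. Fix $\epsilon\in(0,1)$ and any $\gamma>0$, for example $\gamma=\gamma_\epsilon$. For all large $N$, with probability $1-o(d_0^{-1/2})$, every $y$ satisfies*

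$$\frac{\mathcal V(\mathcal L_\epsilon)}{\mathcal V(\mathcal G)}\le\exp\left(-\gamma N^{3/4}(d_0d_1)^{1/4}\right)\le\exp(-\gamma N\log N).$$

## 5 Discussion

**Related results.** Soudry and Hoffer average $\mathcal V(\mathcal L_\epsilon)$ over $X$, which obliges them to control very rare datasets. Their main theorem only concerns typical datasets, so we discard the rare ones first and then use the independence of the hidden units. We thus bypass, and do not reprove, their intermediate bound in expectation. Our lower bound $\mathcal V(\mathcal G)\ge\exp(-O(N\log^2N))$ is weaker than theirs by a logarithm in the exponent, a loss that the stronger upper bound absorbs.

**Inputs of superlinear dimension.** Taken literally, $d_0\,\dot\le\,N$ also allows $d_0/N$ to grow slowly to infinity. In that case $b=1$ for large $N$. If $\rho\ne0$, then $A$ has no zero column, so Lemmas 2 and 14 give $e=0$ at every DLM, and $\mathcal L_\epsilon$ is empty. If $\rho=0$, the validity of (1.2) depends on $q\triangleq d_1^3N/d_0$, because $Nd_1=q^{1/4}N^{3/4}(d_0d_1)^{1/4}$.

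- If $q\to\infty$, then (1.2) holds. Indeed, (1.1) gives $d_1^4\ge q\log^4N$, so $m=o(d_1)$. Theorems 6 and 8, with $M\le2^N$, then bound the ratio by $\exp(-\Omega(Nd_1))$.
- If $q\to0$, then (1.2) can fail, so the literal reading needs some restriction. Let all labels equal $1$. Every point of the region $A=0$ is then a DLM with $\mathrm{MCE}=1$. Exchanging the two eigenvalue bounds in (G.1) shows that this region has volume at least $2^{-3Nd_1/2}$.

**Modifications and extensions.** We use only two properties of the input distribution: it has a density, and $b$ fixed blocks of columns are well conditioned with high probability. The bound on the ratio holds for any distribution with these properties, with the corresponding failure probability.

## References

- E. B. Baum. On the capabilities of multilayer perceptrons. *J. Complexity* 4, 1988.
- L. Becchetti, M. Russo, R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.
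- S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
- T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers* 14, 1965.
- K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.
- J. Fiat, E. Malach, S. Shalev-Shwartz. Decoupling gating from linearity. arXiv:1906.05032, 2019.
- J. Kahn, J. Komlós, E. Szemerédi. On the probability that a random ±1-matrix is singular. *J. Amer. Math. Soc.* 8, 1995.
- K. Karhadkar, M. Murray, H. Tseran, G. Montúfar. Mildly overparameterized ReLU networks have a favorable loss landscape. arXiv:2305.19510, 2023.
- S. Kim, M. Pilanci. Convex relaxations of ReLU neural networks approximate global optima in polynomial time. arXiv:2402.03625, 2024.
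- A. Mishkin, A. Sahiner, M. Pilanci. Fast convex optimization for two-layer ReLU networks: equivalent model classes and cone decompositions. *ICML*, 2022.
- A. Montanari, Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. *Ann. Statist.* 50, 2022.
- A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A* 47, 1988.
- D. Soudry, Y. Carmon. No bad local minima: data independent training error guarantees for multilayer neural networks. arXiv:1605.08361, 2016.
- [SH] D. Soudry, E. Hoffer. Exponentially vanishing sub-optimal local minima in multilayer neural networks. arXiv, 2017; ICLR Workshop, 2018.

# Supplementary information – Appendix

Part I proves Lemma 2 and derives the theorems from Lemma 5. Part II proves Lemma 5.

## Extended preliminaries

**Fact 11** (Davidson and Szarek, 2001, Theorem II.13). *Let $Z\sim\mathcal N$ be $d_0\times n$ with $n\le d_0$, and let $t>0$. With probability at least $1-2e^{-t^2/2}$, every singular value of $Z$ is within $\sqrt n+t$ of $\sqrt{d_0}$.*

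**Fact 12** (Cover, 1965, Theorem 1). *If $X$ is in general position, meaning that any $d$ of its columns are linearly independent, then $M=2\sum_{j<d}\binom{N-1}{j}$. In particular, $M\le2N^{d-1}\le N^d$.*

**Fact 13.** *If $p<n$, the image of a polynomial map $\mathbb R^p\to\mathbb R^n$ has Lebesgue measure zero.*

# Part I. Proofs of the main results

## A. First order condition: proof of Lemma 2

Put $g_i=\sum_nA_{in}e_nx_n$. By (2.1), we must show that each $g_i$ vanishes. At a DLM,

$$0=\frac{\partial\,\mathrm{MSE}}{\partial w_i}=-\frac2Nz_ig_i,\qquad0=\frac{\partial\,\mathrm{MSE}}{\partial z_i}=-\frac2Nw_i^\top g_i.$$

If $z_i\ne0$, the first equation suffices. If $z_i=0$, replace $w_i$ by any sufficiently close $w$. This changes neither $e$ nor $g_i$. The new point has the same loss and lies in an open neighborhood on which that loss is minimal, so it is also a DLM. The second equation gives $w^\top g_i=0$ for an open set of $w$, and hence $g_i=0$. ∎

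## B. Sub-optimal local minima: proof of Theorem 6

Let $W\in\mathcal L_\epsilon$ and $A=a(WX)$. Some DLM in $\mathcal D_A$ misclassifies at least $\epsilon N$ samples, so its residual has $\|e\|_0\ge\epsilon N$. By Lemma 2, $(A\circ X)e=0$. Apply Lemma 5 with $\ell=d_1$ and $k=\epsilon N$. ∎

## C. Construction of global minima: proof of Theorem 7

Since $(B\circ X)^\top$ maps onto $\mathbb R^N$, there are $u_1,\dots,u_m\in\mathbb R^{d_0}$ with $\sum_iB_{in}u_i^\top x_n=y_n$ for all $n$.

Take $W\in\mathcal D_A$. For small $\tau>0$ and each $i\le m$, the vector $w_i+\tau u_i$ has the same activation pattern as $w_i$, and hence as $w_{m+i}$. We may therefore replace $w_{m+i}$ by $w_i+\tau u_i$ without leaving $\mathcal D_A$. Set $z_{m+i}=1/\tau$ and $z_i=-1/\tau$ for $i\le m$, and set the other entries of $z$ to zero. The output on $x_n$ is

$$\sum_{i=1}^mB_{in}\frac{(w_i+\tau u_i)^\top x_n-w_i^\top x_n}{\tau}=y_n.$$

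Thus $e=0$. ∎

## D. Global minima: proof of Theorem 8

Let $p_B$ be the probability that $m$ independent standard Gaussian units have activation pattern $B$. Let $\mathcal B$ be the set of patterns with $p_B>0$ and $\operatorname{rank}(B\circ X)=N$. Then

$$\mathcal V(\mathcal G)\overset{(1)}{\ge}\sum_{B\in\mathcal B}p_B^2\overset{(2)}{\ge}\frac1{|\mathcal B|}\Big(\sum_{B\in\mathcal B}p_B\Big)^2\overset{(3)}{\ge}\frac1{4M^m},$$

for the following reasons.

1. The first $m$ rows of $W\sim\mathcal N$ and the next $m$ rows both have pattern $B$ with probability $p_B^2$. These events are disjoint for different $B$. Almost surely $W$ lies in some differentiable region, so on each of these events Theorem 7 gives $W\in\mathcal G$.
2. This is the Cauchy–Schwarz inequality.
3. We have $|\mathcal B|\le M^m$. Lemma 5 with $\ell=m$ and $k=1$ gives $\sum_{B\in\mathcal B}p_B\ge1-2/N\ge1/2$. ∎

## E. Volume ratio: proofs of Theorem 9 and Corollary 10

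*Proof of Theorem 9.* Let $X\in\mathcal E$. Since $dm=O(N\log N)$, Assumption 3 gives $d_1\ge2m$. By Theorems 6 and 8, Fact 12 and $b\le401N/d$,

$$\log\frac{\mathcal V(\mathcal L_\epsilon)}{\mathcal V(\mathcal G)}\le\log8+dm\log N-\frac{\log2}{6416}\,\epsilon\,d\,d_1.$$

The first two terms are $O(N\log^2N)$, and $(\log2)/6416>10^{-4}$. So for large enough $C$ in Assumption 3, the right side is at most $-10^{-4}\epsilon\,d\,d_1$. ∎

*Proof of Corollary 10.* For large $N$, (1.1) gives $d_0\ge100\sqrt N$ and $\alpha\triangleq d_0d_1/N\ge\log^4N$. As $d_0=O(N)$, we have $d\,d_1=\Omega(N\alpha)$. Hence Theorem 9 applies and bounds the ratio by $\exp(-\Omega(N\alpha))$. Both claimed inequalities follow, since

$$N\log N\le N\alpha^{1/4}=N^{3/4}(d_0d_1)^{1/4}=o(N\alpha).$$

The failure probability is at most $d_0e^{-d_0/200}=o(d_0^{-1/2})$. ∎

# Part II. Proofs of technical results

## F. A kernel vector forces low rank

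**Lemma 14.** *For almost every $X$, the following holds for all $\ell$ and all $A\in\{\rho,1\}^{\ell\times N}$. If $(A\circ X)v=0$ and $v\ne0$ has support $S$, then $\operatorname{rank}A_S\le|S|/d_0$.*

*Proof.* Fix $A$ and $S$ such that $s=|S|$ and $r=\operatorname{rank}A_S$ satisfy $s<rd_0$. Suppose that $X$ admits a kernel vector $v$ with support $S$. By (2.1), each of the $d_0$ rows of $Y=X_S\operatorname{diag}(v_n)_{n\in S}$ lies in $\ker A_S$. Taking $t_n=1/v_n$ shows that $X_S$ lies in the image of the polynomial map

$$(\ker A_S)^{d_0}\times\mathbb R^s\to\mathbb R^{d_0\times s},\qquad(Y,t)\mapsto Y\operatorname{diag}(t).$$

The domain has dimension $d_0(s-r)+s<d_0s$. By Fact 13, such $X$ form a null set. There are only countably many pairs $(A,S)$. ∎

## G. Every activation pattern is unlikely

**Lemma 15.** *Under Assumptions 1–2, with probability at least $1-d_0e^{-d_0/200}$ over $X$, every nonempty $S\subset[N]$ and every $h\in\{\rho,1\}^S$ satisfy*

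$$\mathbb P_{w\sim\mathcal N}\big(a(w^\top X_S)=h\big)\le2^{-|S|/(2b)}.$$

*Proof.* Split $[N]$ into $b$ fixed blocks, each of size at most $\lceil N/b\rceil\le d_0/400+1\le d_0/225$. Apply Fact 11 to the columns in each block, with $t=\sqrt{d_0}/10$. Except with probability $2be^{-d_0/200}\le d_0e^{-d_0/200}$, all their singular values lie in $[\frac56\sqrt{d_0},\frac76\sqrt{d_0}]$. Put $\lambda=25d_0/36$. Then the Gram matrix of every block has its eigenvalues in $[\lambda,2\lambda]$, and so do its principal submatrices.

Given $S$, some block meets it in a set $T$ of size $n\ge|S|/b$. The Gaussian vector $X_T^\top w$ has covariance $X_T^\top X_T$, so its density at $g\in\mathbb R^n$ is at most

$$(2\pi\lambda)^{-n/2}\exp\left(-\frac{\|g\|^2}{4\lambda}\right). \tag{G.1}$$

This is $2^{n/2}$ times the density of $\mathcal N(0,2\lambda I_n)$, which gives each orthant mass $2^{-n}$. Since $\rho\ne1$, the pattern $h$ confines $X_T^\top w$ to one orthant. Its probability is therefore at most $2^{-n/2}\le2^{-|S|/(2b)}$. ∎

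## H. Proof of Lemma 5

Let $\mathcal E$ consist of the matrices $X$ in general position that satisfy the conclusions of Lemmas 14 and 15. It has the stated probability. Fix $X\in\mathcal E$ and put $A=a(WX)$. The $\ell$ rows of $A$ are independent.

Fix $S$ of size $s\ge1$, and let $r=\lfloor s/d_0\rfloor$. By (2.2), $r\le b\le\ell/2$. Then

$$\mathbb P_W(\operatorname{rank}A_S\le r)\overset{(1)}{\le}\binom\ell r\left(2^r\,2^{-s/(2b)}\right)^{\ell-r}\overset{(2)}{\le}2^{2r\ell-s\ell/(4b)}\overset{(3)}{\le}2^{-s\ell/(8b)},$$

for the following reasons.

1. If the rank is at most $r$, then some $r$ rows span all the others. Take a union bound over their positions, and condition on their values. Their span projects injectively onto some set of at most $r$ coordinates, so it contains at most $2^r$ vectors of $\{\rho,1\}^S$. By Lemma 15, each remaining row falls in this span with probability at most $2^r2^{-s/(2b)}$, independently of the others.
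2. We use $\binom\ell r\le\ell^r\le2^{r\ell}$ and $\ell/2\le\ell-r\le\ell$.
3. By (2.2), $2r\le2s/d_0\le s/(8b)$.

Put $\theta=2^{-\ell/(16b)}$, so that this bound equals $\theta^{2s}$. Since $\ell\ge m$, we have $\theta\le1/N\le1/2$. By Lemma 14, a kernel vector with support $S$ forces $\operatorname{rank}A_S\le r$. There are at most $N^s$ supports of size $s$, so

$$\mathbb P_W\big(\exists v:\ (A\circ X)v=0,\ \|v\|_0\ge k\big)\le\sum_{s\ge k}N^s\theta^{2s}\le\sum_{s\ge k}\theta^s\le2\theta^k.\qquad∎$$
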